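# The Minimax Regret of Online Combinatorial Optimization, One Decision Set at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In online combinatorial optimization, a learner repeatedly selects a path, a spanning tree or another member of a set $\mathcal X\subseteq\{0,1\}^d$, and every coordinate carries a bounded loss. The minimax regret is known for the worst decision set. For a given decision set, the explicit upper and lower bounds differ by a factor as large as $\sqrt{\log d}$. We show that one concave program over the convex hull of $\mathcal X$ determines the minimax regret up to a universal constant for the paths of every layered graph and the bases of every matroid, at every horizon. On arbitrary decision sets it is accurate within $O(\sqrt{\log\log d})$. This factor is optimal: no procedure that makes polynomially many calls to a linear optimization oracle can estimate the minimax regret more accurately. Using the objective as a regularizer gives an efficient algorithm whose regret is at most six times the value of the program. Our lower bound for paths rests on a martingale of flows in which all but one edge of each layer fluctuate at comparable relative rates.

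## 1 Introduction

Online combinatorial optimization is the problem of making repeated decisions that are assembled from components, such as the edges of a route [9, 10, 18]. In each round the learner picks a decision, an adversary assigns a loss to each component, and the learner pays for the components it used. The aim is to do nearly as well as the best fixed decision in hindsight. There may be exponentially many decisions, but they share components, so their losses cannot vary independently. The difficulty of the problem therefore depends on how the decisions overlap.

Existing theory mostly summarizes a decision set by the number $d$ of components and the number $m$ used by each decision. Component Hedge has regret $O(m\sqrt{T\log(ed/m)})$ after $T$ rounds, and this rate is optimal for the worst decision set [1, 10]. It does not tell us the minimax regret on a particular graph, or which algorithm attains it. Even for shortest paths, the answer has been available only up to a factor of $\sqrt{\log d}$, or through computations that are exponential in $d$ [7]. For prediction with $d$ experts, this factor is the entire dependence on the decision set.

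Our results all concern **the value $\mathcal V_T(\mathcal X)$ of a separable concave program over the convex hull of the decisions**, defined in Section 3.

- We give an oracle-efficient algorithm with regret at most $6\mathcal V_T(\mathcal X)$ (Section 3).
- We prove that on every decision set, every algorithm has regret $\Omega(\mathcal V_T(\mathcal X)/\sqrt{\log\log d})$ (Section 4).
- We prove that the minimax regret is $\Theta(\mathcal V_T(\mathcal X))$ for every layered graph and every matroid, with universal constants. Here i.i.d. losses are already the hardest, up to a constant (Section 5).
- We show that the factor $\sqrt{\log\log d}$ is unavoidable in general, for our program and for any oracle-efficient estimate of the minimax regret. Lower bounds based on i.i.d. losses can miss the minimax regret by the same factor (Section 6).

## 2 Preliminaries

Let $\mathcal X\subseteq\{0,1\}^d$ have at least two elements, and let $\mathcal K$ be its convex hull. In round $t=1,\dots,T$, the learner draws $x_t\in\mathcal X$ while the adversary, who knows the past, picks a gain vector $g_t\in[-1,1]^d$. The learner then observes $g_t$. With $G_t=\sum_{s\le t}g_s$, the minimax regret is
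$$
\mathcal R_T(\mathcal X)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\Big[\max_{x\in\mathcal X}\langle G_T,x\rangle-\sum_{t=1}^T\langle g_t,x_t\rangle\Big].
$$
We write $c,C$ for positive universal constants whose values may change between occurrences. Logarithms are natural unless a base is shown, and $\circ$ is the coordinatewise product.

**The standard model.** The model of Audibert, Bubeck and Lugosi [1] has losses $\ell_t\in[0,1]^d$ and decisions with exactly $m$ ones. Substituting $g_t=\mathbf 1-2\ell_t$ shows that its minimax regret is $\mathcal R_T/2$. Conversely, the map $x\mapsto(x,\mathbf 1-x)$ turns any instance of our model into an instance of theirs with the same regret. The two models are thus equivalent. The path sets in the standard model are those of *layered graphs*: directed acyclic graphs in which all source-to-sink paths have the same number of edges.

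**I.i.d. adversaries.** If the gains are i.i.d. from a law known to the learner, the largest regret that can be forced is
$$
\mathcal R^{\rm iid}_T(\mathcal X)=\sup_{\text{law of }g_1}\Big\{\mathbb E\max_{x\in\mathcal X}\langle G_T,x\rangle-T\max_{x\in\mathcal X}\langle \mathbb Eg_1,x\rangle\Big\}\le\mathcal R_T(\mathcal X).
$$

**Oracles.** A linear optimization oracle takes $z\in\mathbb R^d$ and returns the lexicographically first maximizer of $\langle z,x\rangle$ over $\mathcal X$.

### 2.1 Previous Approaches to the Minimax Regret

Koolen, Warmuth and Kivinen [10] introduced Component Hedge and proved lower bounds for particular families of decision sets. For an arbitrary set of Hamming diameter $\Delta$, standard arguments give
$$
c\,\Delta\sqrt T\le\mathcal R_T(\mathcal X)\le C\,\Delta\sqrt{T\log(ed/\Delta)}.\tag{1}
$$
The lower bound uses two distant decisions. The upper bound uses entropic regularization after complementing the coordinates of one decision.

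Sequential Rademacher complexity characterizes the minimax regret [15], but it is itself the value of a $T$-round game. Mirror descent with a suitable regularizer is nearly optimal [17]. Gatmiry, Schneider and Jegelka [7] compute a regularizer that is optimal up to a constant for symmetric convex action and loss sets, in time exponential in $d$. Fan et al. [6] study individual combinatorial sets under a different normalization, in which the loss of each whole decision is bounded. They show that Hedge is optimal there within $\sqrt{\log d}$, and within a constant for paths. When each component has a bounded loss, the guarantee of Hedge can be loose by $\sqrt{\log d}$ even for paths (Section 3.1).

## 3 A Variational Formula for the Regret

**Definition 1.** For $p\in(0,1)$ let $v=p(1-p)$ and
$$
\varphi_T(p)=v\,\min\Big\{T,\ \sqrt{T\log(1/v)}\Big\},
$$
with $\varphi_T(0)=\varphi_T(1)=0$. Define
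$$
\mathcal V_T(\mathcal X)=\max_{\lambda\in\mathcal K}\ \sum_{i=1}^d\varphi_T(\lambda_i).\tag{2}
$$

The variable $\lambda_i$ represents the probability that component $i$ belongs to the best decision in hindsight. If the gains are martingale differences, conditioning on an event of probability $\lambda_i$ raises the mean of $G_{T,i}$ by at most $\min\{T,\sqrt{2T\log(1/\lambda_i)}\}$. O'Donoghue and Lattimore [14] and Tarbouriech, Lattimore and O'Donoghue [20] use such conditional-mean bounds to obtain concave upper bounds on expected optimal values in Bayesian bandits and MDPs. Program (2) has the same form.

Bounds based on marginals are essentially tight when the coordinates can be coupled arbitrarily [11]. An online adversary does not have this freedom, because a strong coupling can reveal the best decision early. Our main task is to determine how much of (2) an adversary can realize.

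### 3.1 Instructive Example

Take $n\ge2$ parallel edges followed by two disjoint paths of $b$ edges each, with $1\le b\le\sqrt n$ and $T\ge\log n$. The uniform flow solves (2), so
$$
\mathcal V_T=\Theta\big(\sqrt T\,(\sqrt{\log n}+b)\big).
$$
The lower bound in (1) has order $b\sqrt T$. The guarantees of Hedge and Component Hedge have order $b\sqrt{T\log n}$. The former is loose by $\sqrt{\log n}$ when $b=1$, and the latter are loose by the same factor when $b\approx\sqrt{\log n}$. The two parts of the graph have different *scales*, meaning different orders of magnitude of $\log(1/\lambda_i)$, and (2) counts each at its own scale.

### 3.2 Regret Analysis

> **Algorithm 1.** For $t=1,\dots,T$:
> 1. Compute $\lambda_t\in\arg\max_{\lambda\in\mathcal K}\ \langle G_{t-1},\lambda\rangle+\sum_i\varphi_T(\lambda_i)$.
> 2. Play a random $x_t\in\mathcal X$ with mean $\lambda_t$.

For a function $\psi$ on $[0,1]$, let $D_\psi(p,\delta)=2\psi(p)-\psi(p+\delta)-\psi(p-\delta)$. The next lemma bounds the instability of each coordinate by its contribution to (2).

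**Lemma 1.** *The function $\varphi_T$ is concave. For $0\le\delta\le\min\{p,1-p\}$,*
$$
2\delta-D_{\varphi_T}(p,\delta)\le5\varphi_T(p)/T.
$$

**Theorem 1.** *For every $\mathcal X$ and $T$, Algorithm 1 has expected regret at most $6\mathcal V_T(\mathcal X)$.*

When decisions have $m$ ones, concavity gives $\mathcal V_T\le d\,\varphi_T(m/d)$, which recovers the worst-case rate. The function $\varphi_T$ is $T$-Lipschitz. Given a linear optimization oracle, the ellipsoid method therefore solves (2) and implements both steps to accuracy $\varepsilon$ in time polynomial in $d$ and $\log(T/\varepsilon)$ [8]. An error $\varepsilon$ in the objective adds $O(\varepsilon T)$ to the regret.

## 4 A Lower Bound for Every Decision Set

**Theorem 2.** *For every $\mathcal X\subseteq\{0,1\}^d$ and $T\ge1$,*
$$
\mathcal R_T(\mathcal X)\ \ge\ \frac{c\,\mathcal V_T(\mathcal X)}{\sqrt{1+\log_2\min\{T,\log_2(4d)\}}}.
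$$

The adversary runs an elimination tournament among decisions sampled with marginals $\lambda$. It starts with the rarest components and uses more common ones as the field shrinks. There are $O(\log\log d)$ scales. Dividing the horizon among them yields the Euclidean norm of their contributions, whereas (2) is their sum.

## 5 Constant Factors for Paths and Matroids

To remove the remaining factor, the adversary must use all scales in every round, and one decision must benefit at all of them.

**Theorem 3.** *If $\mathcal X$ is the set of source-to-sink paths of a layered graph, then for every $T\ge1$,*
$$
c\,\mathcal V_T(\mathcal X)\le\mathcal R^{\rm iid}_T(\mathcal X)\le\mathcal R_T(\mathcal X)\le6\mathcal V_T(\mathcal X).
$$

The obstacle is that choosing the common edges of a path may determine its rare edges, leaving no choice at finer scales. We avoid this by revealing a random path gradually, at a controlled rate on each edge. Discard the edges that lie on no path. The others split into layers $E_1,\dots,E_m$, with each path using one edge per layer, and $\mathcal K$ is the set of nonnegative unit flows.

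**Lemma 2.** *For every $y\in\mathcal K$ there are $\xi^1,\dots,\xi^{d^2}\in\mathbb R^d$ such that each $y\circ\xi^k$ is a multiple of a difference of unit flows, and the rates $\rho_e=\sum_k(\xi^k_e)^2$ satisfy the following on the support of $y$.*

- *(a) Every edge has $\rho_e\le2$.*
- *(b) Each layer has at most one edge with $\rho_e<1$. We call such an edge frozen.*
- *(c) Every edge with $y_e>2/3$ is frozen.*

The proof combines a fixed-point argument with a maximum principle for Markov chains. Random steps in these directions form a martingale in $\mathcal K$, and branching this martingale produces the hard gain distribution.

For matroids, independent coordinates suffice.

**Theorem 4.** *The inequalities of Theorem 3 also hold when $\mathcal X$ is the set of bases of a matroid.*

Algorithm 1 is therefore minimax optimal, up to a universal constant, on each layered graph and each matroid.

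## 6 Limits of Efficient Approximation

**Theorem 5.** *For infinitely many $d$ and every $T\ge\log_2d$, the following hold.*

*(a) Some $\mathcal X\subseteq\{0,1\}^d$ satisfies*
$$
\mathcal R_T(\mathcal X)\le\frac{C\,\mathcal V_T(\mathcal X)}{\sqrt{\log\log d}},\qquad
\mathcal R^{\rm iid}_T(\mathcal X)\le\frac{C\,\mathcal R_T(\mathcal X)}{\sqrt{\log\log d}}.
$$

*(b) Suppose a randomized procedure makes at most $d^{\log_2d}$ linear optimization queries and, for every $\mathcal X\subseteq\{0,1\}^d$, outputs a number in $[\mathcal R_T(\mathcal X),\alpha\mathcal R_T(\mathcal X)]$ with probability at least $2/3$. Then $\alpha\ge c\sqrt{\log\log d}$.*

With Theorems 1 and 2, this shows that the best approximation factor achievable with polynomially many queries is $\Theta(\sqrt{\log\log d})$. The set in (a) is a random code with several scales. For (b), we hide in this code a product set on which all scales can be used together.

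## 7 Connections

**Root-logarithmic regularizers.** The function $v\sqrt{\log(1/v)}$ agrees up to constants with the Gaussian isoperimetric profile. Mertens and Zamir [12] showed that this profile governs the maximal variation of a bounded martingale. The sum $\sum_ip_i\sqrt{\log(1/p_i)}$ plays a similar role on the simplex [16], and Negrea et al. [13] use regularizers of this type for prediction with experts. The shape of our regularizer is thus known. Our contribution is its optimality on individual combinatorial polytopes.

**Chaining and rounding.** Trees with doubly exponential branching are standard in lower bounds for Gaussian processes [19]. Random walks with prescribed coordinate variances are standard in discrepancy minimization [2]. The proof of Theorem 3 uses both ideas, with Lemma 2 supplying the walk.

**Correlation gaps.** Theorem 4 is a short consequence of known inequalities for submodular functions [3, 4, 21]. Independent coordinates cannot prove Theorem 3: on two disjoint paths of length $m$ they force regret $O(\sqrt{mT})$, while the minimax regret is $\Theta(m\sqrt T)$.

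## 8 Conclusion

A single concave program gives the minimax regret of every layered graph and every matroid up to a constant. On general decision sets, its accuracy is the best available with polynomially many oracle calls. Its objective also defines an efficient learner. Appendix A lists the questions that remain.

# Appendix

## A Limitations

- Theorem 5(b) concerns estimating the minimax regret. It does not exclude an efficient learner that comes within a constant of this value on every set without computing it.
- We do not know whether Theorem 3 extends to graphs that are not layered, or to perfect matchings. Theorems 1 and 2 apply to both.
- Nonnegative losses combined with decisions of unequal sizes fall outside the standard model, and we do not characterize that case.

## B Proofs

### B.1 Standard Facts

Padding with zero gains shows that $\mathcal R_T$ is nondecreasing in $T$. Restarting the learner gives $\mathcal R_{3T}\le3\mathcal R_T$.

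If the gains are martingale differences generated independently of the learner, then every learner has expected gain zero. Hence
$$
\mathcal R_T\ge\mathbb E\max_{y\in\mathcal K}\langle G_T,y\rangle.\tag{3}
$$
The same bound holds for $\mathcal R_T^{\rm iid}$ if the gains are i.i.d. with mean zero given some auxiliary randomness.

A *sign sequence* consists of independent uniform signs. Let $M(T,n)$ be the expected maximum of the sums of $n$ independent sign sequences of length $T$. For $T\ge1$ and $n\ge2$,
$$
c\min\{T,\sqrt{T\log n}\}\le M(T,n)\le\sqrt{2T\log n}.\tag{4}
$$
The upper bound is the sub-Gaussian maximal inequality [5]. For the lower bound, let $b=\max\{1,\min\{T,\lfloor\log_{16}n\rfloor\}\}$. By the Paley–Zygmund inequality, a sum of $l$ signs is at least $\sqrt l/2$ with probability at least $1/16$. Splitting a sequence into $b$ pieces of length at least $T/(2b)$ shows that its sum reaches $\sqrt{bT/8}$ with probability at least $16^{-b}$. Since $(n-1)16^{-b}\ge1/16$, one of the sums $S^2,\dots,S^n$ reaches this level with probability at least $1-e^{-1/16}$. Independently, $S^1\le0$ with probability at least $1/2$. Thus $M(T,n)=\mathbb E[\max_lS^l-S^1]\ge c\sqrt{bT}$.

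We will use the sequences
$$
N_{-1}=1,\qquad N_j=2^{2^j},\qquad n_j=N_j/N_{j-1}\quad(j\ge0),
$$
which satisfy $n_j\ge2$ and $2^{j-1}\le\log_2n_j\le2^j$.

### B.2 Proof of Lemma 1

We start with an observation. Let $\psi$ be continuous on $[0,1]$, with $-\psi''\ge1/u$ on $(0,1)$ for a positive concave function $u$. For $|s|<\delta$, concavity gives $u(p+s)\le2u(p)$. Therefore
$$
D_\psi(p,\delta)=\int_{-\delta}^{\delta}(\delta-|s|)\,\big(-\psi''(p+s)\big)\,ds\ge\frac{\delta^2}{2u(p)}.\tag{5}
$$

Let $I(p)=v\sqrt\Lambda$, where $\Lambda=\log(1/v)\ge\log4$. As a function of $v$, its first derivative is $\sqrt\Lambda-1/(2\sqrt\Lambda)$ and its second derivative is at most $-1/(2v\sqrt\Lambda)$. Since $v'(p)^2=1-4v$ and $v''(p)=-2$,
$$
-I(p)I''(p)\ge\frac{1-4v}2+v(2\Lambda-1)=\frac12+v(2\Lambda-3)\ge\frac25.
$$
So $I$ is concave, and so is $\varphi_T=\min\{Tv,\sqrt T I\}$.

The claimed inequality is trivial for $p\in\{0,1\}$. If $\varphi_T(p)=Tv$, it follows from $D_{\varphi_T}\ge0$ and $2\delta\le4v$. Otherwise $\varphi_T(p)=\sqrt TI(p)$. As $\varphi_T\le\sqrt TI$ everywhere, (5) with $u=5I/2$ gives
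$$
D_{\varphi_T}(p,\delta)\ge\sqrt T\,D_I(p,\delta)\ge\frac{T\delta^2}{5\varphi_T(p)}.
$$
Maximizing $2\delta-T\delta^2/(5\varphi_T(p))$ over $\delta$ finishes the proof. ∎

### B.3 Proof of Theorem 1

We use the following form of the usual analysis of follow-the-regularized-leader.

**Lemma 3.** *Let $\mathcal C\subseteq[0,1]^n$ be compact and convex. Let $\psi\ge0$ be continuous and concave on $[0,1]$, and put $\Psi(\lambda)=\sum_i\psi(\lambda_i)$. For arbitrary $g_t\in\mathbb R^n$, let $\lambda_t$ maximize $J_t(\lambda)=\langle G_{t-1},\lambda\rangle+\Psi(\lambda)$ over $\mathcal C$. With $\mu_t=(\lambda_t+\lambda_{t+1})/2$ and $\delta_{t,i}=|\lambda_{t+1,i}-\lambda_{t,i}|/2$,*
$$
\max_{\lambda\in\mathcal C}\langle G_T,\lambda\rangle-\sum_t\langle g_t,\lambda_t\rangle\le\max_{\mathcal C}\Psi+\sum_{t,i}\Big(2|g_{t,i}|\delta_{t,i}-D_\psi(\mu_{t,i},\delta_{t,i})\Big).
$$

*Proof.* Let $D_t=\sum_iD_\psi(\mu_{t,i},\delta_{t,i})$. Optimality gives
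$$
2J_t(\lambda_t)\ge2J_t(\mu_t)=J_t(\lambda_t)+J_t(\lambda_{t+1})+D_t.
$$
Since $J_{t+1}=J_t+\langle g_t,\cdot\rangle$, it follows that
$$
J_{t+1}(\lambda_{t+1})\le J_t(\lambda_t)+\langle g_t,\lambda_t\rangle+\sum_i2|g_{t,i}|\delta_{t,i}-D_t.
$$
Sum over $t$, using $J_1(\lambda_1)=\max\Psi$ and $J_{T+1}(\lambda_{T+1})\ge\max_\lambda\langle G_T,\lambda\rangle$. ∎

Apply this with $\mathcal C=\mathcal K$ and $\psi=\varphi_T$. Since $\mu_t\in\mathcal K$, Lemma 1 bounds the right side by $\mathcal V_T+T\cdot5\mathcal V_T/T$. Finally, $\mathbb E\langle g_t,x_t\rangle=\mathbb E\langle g_t,\lambda_t\rangle$. ∎

### B.4 Proof of Theorem 2

**Scales.** Delete the coordinates that are constant on $\mathcal X$. For each remaining coordinate, choose two decisions that differ there. Let $\lambda$ be the midpoint of the average of these decisions and a maximizer of (2). Then
$$
\min\{\lambda_i,1-\lambda_i\}\ge\frac1{4d},\qquad\sum_i\varphi_T(\lambda_i)\ge\frac{\mathcal V_T}2.
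$$
Complementing a coordinate changes neither $\mathcal R_T$ nor $\mathcal V_T$, so we may assume $\lambda_i\le1/2$.

Let $J=\lfloor\log_2\min\{T,\log_2(4d)\}\rfloor$. Put $i$ in the class $B_j$ for the largest $j\le J$ with $\lambda_i\le1/N_j$. Then either $\lambda_i>1/N_{j+1}$ or $T<2^{j+1}$. In both cases $\varphi_T(\lambda_i)\le2\lambda_i\sqrt{2^jT}$. With $a_j=2^{j/2}\sum_{i\in B_j}\lambda_i$, we obtain
$$
\mathcal V_T\le4\sqrt T\sum_ja_j\le4\sqrt{T(J+1)}\,\|a\|_2.\tag{6}
$$
Set $T_j=2^j+\lfloor Ta_j^2/\|a\|_2^2\rfloor$. Then $T_j\ge\max\{2^j,Ta_j^2/\|a\|_2^2\}$ and $\sum_jT_j\le3T$.

**The tournament.** Draw $N_J$ independent candidates from a distribution on $\mathcal X$ with mean $\lambda$. Run phases $j=J,J-1,\dots,0$, where phase $j$ starts with $N_j$ survivors and lasts $T_j$ rounds.

1. Split the survivors by index into $n_j$ equal groups, and give each group a fresh sign sequence.
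2. If $i\in B_j$ and exactly one survivor has a one at $i$, coordinate $i$ receives the signs of that survivor's group. All other coordinates receive zero.
3. Keep the group with the largest sum, breaking ties by index.

These gains are martingale differences. Let $x^\star$ be the last survivor.

The indices of the survivors depend only on the signs, so the candidates remain i.i.d. given the signs. For $i\in B_j$, coordinate $i$ contributes the winning sum of phase $j$ to the gain of $x^\star$ if $x^\star$ is the only survivor in that phase with a one at $i$. Otherwise it contributes zero. Given the signs, the first case has probability $\lambda_i(1-\lambda_i)^{N_j-1}\ge\lambda_i/e$. By (3) and (4),
$$
3\mathcal R_T\ge\frac1e\sum_jM(T_j,n_j)\sum_{i\in B_j}\lambda_i\ge c\sum_ja_j\sqrt{T_j}\ge c\sqrt T\,\|a\|_2.
$$
Combining this with (6) proves the theorem. ∎

### B.5 Proof of Lemma 2

Restrict the graph to the support of $y$, and set all vectors to zero elsewhere. Let $(Z_1,\dots,Z_m)$ be the edges of a random path that leaves each vertex with probabilities proportional to $y$. This is a Markov chain with $\mathbb P(Z_h=e)=y_e$ for $e\in E_h$. Let $x$ be its incidence vector.

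For each pair $\pi=\{e,f\}$ of distinct edges in a common layer $E_h$, fix an order and define
$$
U_\pi=\frac{\mathbf 1\{Z_h=e\}}{y_e}-\frac{\mathbf 1\{Z_h=f\}}{y_f},\qquad A_\pi(e')=\mathbb E[U_\pi\mid x_{e'}=1].
$$
Then $y\circ A_\pi=\mathbb E[x\mid x_e=1]-\mathbb E[x\mid x_f=1]$ is a difference of unit flows. We will take $\xi^\pi=\sqrt{a_\pi}A_\pi$ for suitable weights $a_\pi$, padding the list with zero vectors. The rates are then $\rho_e(a)=\sum_\pi a_\pi A_\pi(e)^2$.

**Fixed point.** Consider the continuous map of the unit cube that replaces each $a_{\{e,f\}}$ by
$$
a_{\{e,f\}}+1-\max\{\rho_e(a),\rho_f(a)\},
$$
clipped to $[0,1]$. By Brouwer's theorem it has a fixed point $a$. No coordinate of $a$ equals one, since $a_{\{e,f\}}=1$ would give $\rho_e\ge y_e^{-2}>1$ and the map would decrease that coordinate. Hence every pair satisfies
$$
\max\{\rho_e,\rho_f\}\ge1,\quad\text{with equality if }a_{\{e,f\}}>0.\tag{7}
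$$
This proves (b).

**Maximum principle.** Let $H(e)=(\xi^\pi_e)_\pi$, so that $\|H(e)\|_2^2=\rho_e$. For $e\in E_h$, let $H^-(e)$ be obtained from $H(e)$ by setting the coordinates of pairs in layers after $h$ to zero. We show by induction on $h$ that $\|H^-(e)\|_2\le1$.

If $e$ belongs to a pair of positive weight, this follows from (7). Otherwise the coordinates of $H(e)$ from layer $h$ vanish, which settles the case $h=1$. For a pair $\pi$ in an earlier layer, the Markov property gives $A_\pi(e)=\mathbb E[A_\pi(Z_{h-1})\mid Z_h=e]$. Thus
$$
H^-(e)=\mathbb E[H^-(Z_{h-1})\mid Z_h=e],
$$
and convexity of the norm completes the induction.

The same argument, starting from the last layer, bounds the norm of the coordinates from layers $h,\dots,m$ by one. Hence $\rho_e\le2$, which is (a).

Finally, $\mathbb EU_\pi=0$ implies $\sum_{e\in E_h}y_eH(e)=0$ in every layer. By (a), $y_e\|H(e)\|_2\le\sqrt2\,(1-y_e)$, which gives (c). ∎

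### B.6 Proof of Theorem 3

Only the first inequality remains. Let $\lambda$ maximize (2), and restrict to its support. In each layer choose an edge $e_h$ of largest flow, and set
$$
w_h=1-\lambda_{e_h},\qquad W=\sum_hw_h,\qquad\theta_j=\exp(-132\cdot2^j),
$$
$$
B_{h,j}=\{e\in E_h\setminus\{e_h\}:\ \theta_{j+1}<\lambda_e\le\theta_j\}\qquad(j\ge0).
$$
Choose $J\ge0$ so that $B_{h,j}$ is empty for all $j>J$, and write $M_j=M(T,n_j)$.

**Step 1: reduction.** The function $\varphi_T$ is symmetric about $1/2$. It is also subadditive, being concave with $\varphi_T(0)=0$. Thus
$$
\varphi_T(\lambda_{e_h})=\varphi_T(w_h)\le\sum_{e\in E_h\setminus\{e_h\}}\varphi_T(\lambda_e).
$$
Every edge in this sum has $\lambda_e\le1/2$. If $\lambda_e>\theta_0$, then $\varphi_T(\lambda_e)\le C\lambda_e\sqrt T$. If $e\in B_{h,j}$, then $\varphi_T(\lambda_e)\le C\lambda_eM_j$ by (4). Therefore
$$
\mathcal V_T\le C\big(W\sqrt T+\Sigma\big),\qquad\Sigma=\sum_{h,j}M_j\sum_{e\in B_{h,j}}\lambda_e.\tag{8}
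$$

To handle the first term, draw independent paths $x,x'$ with mean $\lambda$. Let $g_t=s_t(x-x')$ for a sign sequence $(s_t)$. The better of the two paths has expected gain $\frac12\,\mathbb E|\sum_ts_t|\cdot\mathbb E\|x-x'\|_2^2$. Hence
$$
\mathcal R_T^{\rm iid}\ge c\sqrt T\sum_e\lambda_e(1-\lambda_e)\ge cW\sqrt T.\tag{9}
$$
It now suffices to prove that $\mathcal R_T^{\rm iid}\ge\Sigma-CW\sqrt T$.

**Step 2: a tree of flows.** Let $\beta=1/(8d^2)$. Given a flow $y$, take the vectors from Lemma 2, a uniform index $k$ and a uniform sign $s$. Define one step by
$$
y^+=y\circ(\mathbf 1+\zeta),\qquad\zeta=s\xi^k/\sqrt8.
$$
We have $|\zeta_e|\le1/2$, so $y^+$ is a unit flow with the same support. Also $\mathbb E\zeta_e=0$ and $\mathbb E\zeta_e^2=\beta\rho_e$. Since $\sqrt{1+z}\le1+z/2-z^2/16$ for $|z|\le1/2$,
$$
\mathbb Ey_e^+=y_e,\qquad\mathbb E(y_e^+)^2\le(1+2\beta)y_e^2,\qquad\mathbb E\sqrt{y_e^+}\le\Big(1-\frac{\beta\rho_e}{16}\Big)\sqrt{y_e}.\tag{10}
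$$

Build a tree whose root, at level $-1$, carries the flow $\lambda$. For $j=0,\dots,J$, every node at level $j-1$ has $n_j$ children. Each child $\nu$ obtains its flow $y(\nu)$ by an independent run of $32\cdot2^j/\beta$ steps from its parent's flow. Level $j$ has $N_j$ nodes, each at most $64\cdot2^j/\beta$ steps from the root.

**Lemma 4.** *For distinct nodes $\nu,\nu'$ at level $j$ and every layer $h$,*
$$
\mathbb E\sum_{e\in B_{h,j}}\sqrt{y_e(\nu)\,y_e(\nu')}\le3w_h\exp(-2^{j+1}).
$$

*Proof.* Write $B=B_{h,j}$ and $y'=y(\nu')$. Let $y^0,y^1,\dots$ be the run from the parent of $\nu$ to $\nu$. Its random choices are independent of $(y^0,y')$. Put
$$
O_l=\sum_{e\in B}\sqrt{y^l_ey'_e},
$$
and let $F_l$ be the contribution to this sum of the edges that are frozen at $y^l$. By (10),
$$
\mathbb EO_{l+1}\le(1-\beta/16)\,\mathbb EO_l+(\beta/16)\,\mathbb EF_l.\tag{11}
$$

By Lemma 2(b), $F_l$ has at most one term. The second-moment bound in (10) therefore gives
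$$
\mathbb EF_l^2\le\sum_{e\in B}\mathbb E[y^l_ey'_e]\le\exp(128\cdot2^j)\sum_{e\in B}\lambda_e^2\le w_h\exp(-4\cdot2^j).
$$
If $y^l_{e_h}>2/3$, then $e_h\notin B$ is the frozen edge of its layer by Lemma 2(c), and $F_l=0$. As $\mathbb E[1-y^l_{e_h}]=w_h$, Markov's inequality gives $\mathbb P(F_l>0)\le3w_h$. By Cauchy–Schwarz,
$$
\mathbb EF_l\le\sqrt3\,w_h\exp(-2^{j+1}).
$$
Also $\mathbb EO_0\le\sum_{e\in B}\mathbb E[y^0_e+y'_e]/2\le w_h$. Iterating (11) for $32\cdot2^j/\beta$ steps gives the bound $(1+\sqrt3)\,w_h\exp(-2^{j+1})$. ∎

**Step 3: the gains.** Give each non-root node $\nu$ an independent sign sequence of length $T$, with sum $S_\nu$. For $e\in B_{h,j}$, let $o(e)$ be the first node at level $j$ that maximizes $y_e(\cdot)$. Edge $e$ receives the signs of $o(e)$ as its gains. Edges outside the classes receive zero. Given the flows, the gain vectors are i.i.d. with mean zero.

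Descend from the root, always moving to the child with the largest sum and breaking ties uniformly. This gives nodes $\nu_0^\star,\dots,\nu_J^\star$ that are independent of the flows. We use $y(\nu_J^\star)\in\mathcal K$ as the comparator in (3).

Fix $e\in B_{h,j}$. Condition on the signs, the tie-breaking and the flows up to level $j$. The martingale property then shows that the expected contribution of $e$ is
$$
\mathbb E[y_e(\nu_J^\star)S_{o(e)}]=\mathbb E[y_e(\nu_j^\star)S_{o(e)}].
$$
For nodes $\nu,\nu'$ at level $j$, symmetry gives
$$
\mathbb E[S_{\nu'}\mid\nu_j^\star=\nu]=
\begin{cases}
M_j&\text{if }\nu'=\nu,\\
-M_j/(n_j-1)&\text{if }\nu'\text{ is a sibling of }\nu,\\
0&\text{otherwise.}
\end{cases}
$$
All these values are at least $-M_j$. Since the signs and the flows are independent,
$$
\mathbb E[y_e(\nu)S_{o(e)}\mid\nu_j^\star=\nu]\ge M_j\Big(\lambda_e-2\,\mathbb E\big[y_e(\nu)\mathbf 1\{o(e)\ne\nu\}\big]\Big).
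$$
By the definition of $o(e)$,
$$
y_e(\nu)\mathbf 1\{o(e)\ne\nu\}\le\sum_{\nu'\ne\nu}\sqrt{y_e(\nu)\,y_e(\nu')},
$$
where the sum is over level $j$. Sum over the edges and apply Lemma 4. With $N_j\le\exp(2^j)$ and $M_j\le\sqrt{2^{j+1}T}$, we get
$$
\mathcal R_T^{\rm iid}\ge\Sigma-6W\sum_{j\ge0}\sqrt{2^{j+1}T}\,\exp(-2^j)\ge\Sigma-CW\sqrt T.
$$
Together with (8) and (9), this proves the theorem. ∎

### B.7 Proof of Theorem 4

For $q\in[0,1]^d$, let $A_q$ contain each $i$ independently with probability $q_i$. We use two known results.

- **(i)** If $q$ lies in the independence polytope of a matroid with rank function $r$, then $\mathbb E\,r(A_q)\ge(1-1/e)\sum_iq_i$ [4, 21].
- **(ii)** If $f$ is nonnegative and submodular, and a random set $A$ contains each element with probability at most $1/2$, then $\mathbb Ef(A)\ge f(\varnothing)/2$ [3].

Let $r$ and $r^*$ be the rank functions of the matroid and its dual. The connectivity function
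$$
\chi(A)=r(A)+r([d]\setminus A)-r([d])=r(A)+r^*(A)-|A|
$$
is nonnegative and submodular.

Give the coordinates independent sign sequences. For $s\ge0$, let $p(s)=\mathbb P(G_{T,1}>s)\le1/2$. By the greedy algorithm, the best basis has gain
$$
\int_0^\infty\Big(r(\{i:G_{T,i}>s\})+r(\{i:G_{T,i}\ge-s\})-r([d])\Big)\,ds.
$$
By symmetry, its expectation is $\int_0^\infty\mathbb E\chi(A_{p(s)\mathbf 1})\,ds$.

Let $\lambda$ maximize (2) and let $u_i=\min\{\lambda_i,1-\lambda_i\}$. For fixed $s$, put $q_i=\min\{p(s),u_i\}$. Since $q\le\lambda$ and $q\le\mathbf 1-\lambda$, result (i) applies to both the matroid and its dual. Thus $\mathbb E\chi(A_q)\ge(1-2/e)\sum_iq_i$.

We can obtain $A_{p(s)\mathbf 1}$ by adding to $A_q$ an independently drawn set whose marginals are at most $1/2$. Applying (ii) to $\chi(A_q\cup\cdot)$ gives $\mathbb E\chi(A_{p(s)\mathbf 1})\ge\frac18\sum_iq_i$.

Finally, if $u_i>0$, let $n=\lfloor1/u_i\rfloor\ge2$. The union bound and (4) give
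$$
\int_0^\infty\min\{p(s),u_i\}\,ds\ge u_i\int_0^\infty\min\{np(s),1\}\,ds\ge u_iM(T,n)\ge c\,\varphi_T(\lambda_i).
$$
Summing over $i$ yields $\mathcal R_T^{\rm iid}\ge c\mathcal V_T$. ∎

### B.8 Proof of Theorem 5

**Construction.** Let $k$ be large. For $j=1,\dots,k$, set
$$
p_j=2^{-4^j},\qquad L=p_k^{-2},\qquad d_j=\frac{L\,2^{-j}}{p_j},\qquad d=\sum_jd_j,\qquad N=2^{64^k}.
$$
Then $2^{4^k}\le d\le L/p_k=2^{3\cdot4^k}$. Hence $k=\Theta(\log\log d)$ and $T\ge4^k$.

Divide the coordinates into blocks of sizes $d_j$. Let $P$ be the product distribution on $\{0,1\}^d$ whose coordinates in block $j$ have mean $p_j$, and let $\bar p$ be its mean vector. Let $\mathcal X$ consist of $N$ independent samples $x^1,\dots,x^N$ from $P$. Below, "with high probability" means with probability tending to one as $k\to\infty$.

**Step 1: the program is large.** By Hoeffding's inequality, with high probability every coordinate of the sample mean in block $j$ lies in $[p_j/2,2p_j]$, for all $j$. In that case
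$$
\mathcal V_T(\mathcal X)\ge c\sum_jd_jp_j2^j\sqrt T=c\,kL\sqrt T.\tag{12}
$$

**Step 2: few decisions can gain much at once.** For $S\subseteq[N]$ of size $r\ge1$, let $Z_S=\|\sum_{a\in S}(x^a-\bar p)\|_1$. A binomial variable with parameters $r,p$ has mean absolute deviation at most $\min\{2rp,\sqrt{rp}\}$. Therefore
$$
\mathbb EZ_S\le rL\sum_j2^{-j}\min\{2,(rp_j)^{-1/2}\}\le\frac{CrL}{\sqrt{1+\log r}}.
$$
For the last inequality, the terms with $p_j\ge r^{-1/2}$ sum to at most $r^{-1/4}$. The other terms have $4^j>\frac12\log_2r$ and are bounded by a geometric tail.

Changing one of the $rd$ underlying bits changes $Z_S$ by at most one. By McDiarmid's inequality, $Z_S$ exceeds its mean by $rL/\sqrt{1+\log N}$ with probability at most
$$
\exp\Big(-\frac{2rL^2}{d(1+\log N)}\Big)\le N^{-2r},
$$
because $L^2/d\ge2^{4^k}$ and $k$ is large. A union bound shows that, with high probability, $Z_S\le C|S|L/\sqrt{1+\log|S|}$ for all nonempty $S$.

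Work on this event. For $g\in[-1,1]^d$, put $f(a)=\langle g,x^a-\bar p\rangle$, and let $f_{(r)}$ be the $r$-th largest absolute value of $f$. At least half of the $r$ values of largest magnitude share a sign. Applying the bound on $Z_S$ to their indices gives
$$
f_{(r)}^2\le\frac{B^2}{1+\log r}\qquad\text{for all }g\text{ and }r,\quad\text{where }B=CL.\tag{13}
$$

**Step 3: the regret is small.** Treat the samples as $N$ experts with gains $f_t(a)=\langle g_t,x^a-\bar p\rangle$. This does not change the regret. Apply Lemma 3 on the probability simplex with
$$
\psi(q)=\gamma\,q\log\log(e/q),\qquad\psi(0)=0,
$$
where $\gamma>0$. This function is nonnegative and satisfies $-\psi''(q)\ge\gamma/(q\log(e/q))$. By concavity, $\max\Psi=\gamma\log(1+\log N)\le5\gamma k$. By (5), for $q>0$,
$$
2|f|\delta-D_\psi(q,\delta)\le\frac{2f^2}{\gamma}\,q\log(e/q),
$$
and a coordinate with $q=0$ contributes zero.

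For the expert of rank $r$ in (13), use the inequality $q\log(e/q)\le2q(1+\log r)+r^{-2}$. The sum over the experts in one round is then at most $(2B^2/\gamma)(2+\pi^2/6)\le8B^2/\gamma$. Taking $\gamma=B\sqrt{T/k}$ gives
$$
\mathcal R_T(\mathcal X)\le5\gamma k+8B^2T/\gamma\le CL\sqrt{kT}.\tag{14}
$$
With (12), this proves the first claim of (a).

For i.i.d. gains, symmetrization bounds the regret by $2\,\mathbb E\max_a\sum_ts_tf_t(a)$, where $(s_t)$ is an independent sign sequence. Condition on the gains. By (13), the $r$-th largest of the numbers $\sum_tf_t(a)^2$ is at most
$$
\frac{TB^2}r\sum_{i\le r}\frac1{1+\log i}\le\frac{C_1TB^2}{1+\log r}
$$
for a universal constant $C_1$. By Hoeffding's inequality, the maximum exceeds $zB\sqrt{C_1T}$ with probability at most $\sum_{r\ge1}(er)^{-z^2/2}$. Integrating over $z\ge2$ gives $\mathcal R_T^{\rm iid}(\mathcal X)\le CL\sqrt T$. Theorem 2 and (12) give $\mathcal R_T(\mathcal X)\ge cL\sqrt{kT}$. This proves the second claim of (a).

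**Step 4: a product set with large regret.** Independently of $\mathcal X$, draw for each block $j$ a list of $1/p_j$ independent vectors from the marginal of $P$ on that block. Let $\mathcal Y$ be the product of the lists. It has at most $2^{2\cdot4^k}$ indexed points, each with law $P$.

A coordinate in block $j$ is covered by exactly one vector of its list with probability $(1-p_j)^{1/p_j-1}\ge1/e$. With high probability, each block therefore has at least $d_j/4$ such coordinates. Give each vector its own sign sequence, placed on the coordinates that it alone covers, and put zero elsewhere. In each block select the vector with the largest sum, breaking ties uniformly. The selected vectors form a point of $\mathcal Y$. By (3) and (4),
$$
\mathcal R_T(\mathcal X\cup\mathcal Y)\ge\sum_j\frac{d_jp_j}4\,M(T,1/p_j)\ge c\,kL\sqrt T.\tag{15}
$$

**Step 5: the oracle does not reveal the product set.** By the Sauer–Shelah lemma, halfspaces cut out at most $2^{(d+1)^2}$ subsets of $\{0,1\}^d$. A fixed set of $P$-measure above $N^{-1/2}$ misses $\mathcal X$ with probability at most $e^{-\sqrt N}$. So with high probability, every halfspace that misses $\mathcal X$ has measure at most $N^{-1/2}$.

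Fix such an $\mathcal X$ and the coins of the procedure, and run it on $\mathcal X$. For each query, consider the points of the cube that the oracle would strictly prefer to its answer. They form a halfspace that misses $\mathcal X$, since lexicographic tie-breaking amounts to a small perturbation of the query. As $\mathcal Y$ is independent of this run, adding it changes some answer with probability at most
$$
d^{\log_2d}\cdot2^{2\cdot4^k}\cdot N^{-1/2}\le2^{\,9\cdot16^k+2\cdot4^k-64^k/2}=o(1).
$$

Run the procedure on $\mathcal X$ and on $\mathcal X\cup\mathcal Y$ with the same coins. With probability at least $1/3-o(1)$, the two outputs agree, both are correct, and (14) and (15) hold. On this event,
$$
c\,kL\sqrt T\le\mathcal R_T(\mathcal X\cup\mathcal Y)\le\alpha\,\mathcal R_T(\mathcal X)\le C\alpha L\sqrt{kT}.
$$
Hence $\alpha\ge c\sqrt k$, which proves (b). ∎
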